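\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\def\Pr{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\B{\mathbf{B}}
\def\ddim{\mathrm{ddim}}
\def\rank{\mathrm{rank}}

\begin{document}

\title{Approximating the Distance Between Sets via Shared Probing: Dimension-Free Guarantees for Fairness Measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Auditing a machine learning model for discrimination is practical only if the audit is cheap. The harmonic fairness measure of Bian and Luo requires the Hausdorff distance between two groups of instances, and their guarantee for approximating it assumes evenly distributed data. General-purpose algorithms need no such assumption, but their cost for a constant approximation factor is exponential in the intrinsic dimension or polynomially superlinear in the sample size $n$. We propose an algorithm named \emph{ShareDist}, in which a few instances search widely and pass their findings to the others. We bound its success probability on every dataset in terms of a weighted packing number. For samples from a mixture of $n^{o(1)}$ log-concave distributions in $\R^d$, with arbitrary groups and predictions, it achieves an absolute constant factor in time $dn^{1+o(1)}$, whatever the dimension. For evenly distributed data of any intrinsic dimension, the time is $dn\log^{O(1)}n$, and a variant achieves a factor that approaches one as the scaled density grows. We also obtain a guarantee in terms of the doubling dimension, which Bian and Luo proposed as future work.
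\end{abstract}

\begin{IEEEkeywords}
Fairness measure, Hausdorff distance, approximation, log-concave distribution, doubling dimension.
\end{IEEEkeywords}

\section{Introduction}

Machine learning (ML) models now inform decisions on credit, employment and medical care, and those who deploy them are expected to check whether they discriminate. The check is repeated for every candidate model and every sensitive attribute, so its running time matters.

Bian and Luo \cite{BL} introduced \emph{harmonic fairness via manifolds (HFM)} for this purpose. It compares the Hausdorff distance $D$ between two groups under the true labels with the same distance under the predicted labels. To avoid a quadratic computation, their algorithm \emph{ApproxDist} sorts the $n$ instances along $m_1$ random lines and inspects $m_2$ neighbours on each side. Their main result \cite[Proposition~2]{BL} concerns evenly distributed data in dimension $k+1$, with $\mu$ instances per ball of radius $D$. It states that the output is at most $\alpha D$ with probability at least
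\begin{equation}\label{eq:old}
1-\Big(\frac{\pi\mu}{m_2\mathrm{Vol}(\B(1))}\Big((1+n/\mu)^{1/(k+1)}-\alpha\Big)\Big)^{m_1}.
\end{equation}
They point out that the analysis does not cover clusters, anisotropy or uneven densities, and they suggest an extension based on the intrinsic or doubling dimension. There is also a quantitative limitation. If $k$ is fixed and $m_2$ and $\mu\geqslant1$ are polylogarithmic, then \eqref{eq:old} is positive only when $\alpha$ is polynomial in $n$.

Nearest neighbour algorithms remove the assumption at a price. For a constant factor $\alpha$, net-trees cost $2^{O(\ddim)}dn\log n$, where $d$ is the ambient dimension and $\ddim$ the doubling dimension \cite{HM,CPSS}. Hashing costs $dn^{1+1/(2\alpha^2-1)+o(1)}$ \cite{AR}. When the intrinsic dimension is proportional to $\log n$, both bounds are $n^{1+\Omega(1)}$ for every constant $\alpha$.

We show that this polynomial overhead can be removed for broad classes of data, with a factor $\alpha$ that does not depend on the dimension. Where the data are locally high-dimensional, one search is expensive, but a ball of radius $O(D)$ also holds many instances that can share its result. Our contribution has four parts, and Table~\ref{tab:results} summarises the running times.
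\begin{itemize}
\item We propose \emph{ShareDist} and prove a counterpart of \eqref{eq:old} that holds for every dataset (Proposition~\ref{prop:main}).
\item We derive a guarantee in terms of the doubling dimension (Corollary~\ref{cor:ddim}).
\item We obtain a constant factor in almost-linear time for mixtures of log-concave distributions, and in near-linear time for mixtures of even distributions, in every dimension (Proposition~\ref{prop:mix} and Corollary~\ref{cor:mix}).
\item For evenly distributed data, we obtain in near-linear time a factor that tends to one as the scaled density grows (Proposition~\ref{prop:eps}).
\end{itemize}

\begin{table}[h]
\centering
\caption{Running times, omitting $d\log^{O(1)}n$. Here $k$ is the intrinsic dimension.}\label{tab:results}
\begin{tabular}{llll}
\toprule
Data & Factor & Earlier bounds \cite{HM,CPSS,AR,ACW} & This paper\\
\midrule
mixture of $n^{o(1)}$ log-concave laws & $O(1)$ & $\min\{2^{O(\ddim)}n,\ n^{1+\Theta(1)}\}$ & $n^{1+o(1)}$\\
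evenly distributed & $O(1)$ & $\min\{2^{O(k)}n,\ n^{1+\Theta(1)}\}$ & $n$\\
evenly distributed, $\mu^{1/k}\geqslant\varepsilon^{-O(1)}$ & $1+\varepsilon$ & $\min\{\varepsilon^{-O(k)}n,\ n^{2-\tilde\Omega(\varepsilon^{1/3})}\}$ & $n$\\
arbitrary & large $\alpha$ & $\min\{2^{O(\ddim)}n,\ n^{1+O(1/\alpha^2)+o(1)}\}$ & $n^{1+o(1)}\min\{\alpha^{\ddim},n\}^{O(1/\alpha^2)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

We first review algorithms for the distance between sets, and then the earlier ideas on which our method draws.

\paragraph{Computing the Hausdorff distance}
Bian, Luo and Xu \cite{BLX} extend HFM and ApproxDist to several multi-valued sensitive attributes, and their analysis keeps the assumption of evenly distributed data. EarlyBreak \cite{TH} is exact, but quadratic in the worst case. Distance transforms on a grid \cite{HKR,FH} are efficient when the data fill a box in the ambient space, since their cost is governed by the number of grid cells. In doubling metrics, a factor $1+\varepsilon$ is achievable with overhead $\varepsilon^{-O(\ddim)}$ \cite{HM,CPSS}.

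\paragraph{Search in high dimensions}
Locality-sensitive hashing has exponent $1/\alpha^2$ \cite{AI}, or $1/(2\alpha^2-1)$ when it depends on the data \cite{AR}, and its cost can be shifted between insertions and queries \cite{ALRW}. The polynomial method is faster for factors near one \cite{ACW}. Indyk and Naor \cite{IN} reduce the ambient dimension to one governed by the doubling dimension. Krauthgamer, Petruschka and Petruschka \cite{KPP} recently constructed Euclidean partitions of quality $\tilde O(\sqrt{\log n})$ in almost-linear time and announced a near-linear version. These results do not give a constant factor in almost-linear time in intrinsic dimension $\Theta(\log n)$.

\paragraph{Ideas that we borrow}
Probing several buckets is due to Panigrahy \cite{Pan} and Lv et al.\ \cite{Lv}. Lemma~\ref{lem:keys} is a version of the one-probe end of the hashing trade-off \cite{ALRW}. We prove it because we need bounds at all distances simultaneously. The proof uses the projected grids of \cite{DIIM}, random Fourier features \cite{RR}, and the argument of the Poisson matching lemma \cite{LA}. Hashing has been analysed through the number of points at each distance in \cite{DIIM,AAP,CKNS}. Sampling repeatedly from the unresolved points is the successive sampling of Mettu and Plaxton \cite{MP}, and sharing work between nearby queries is the principle of dual-tree methods \cite{GM}. What we add is the balance between the cost of a probe and the number of instances it serves, together with a dimension-free condition under which the two cancel.

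\section{Methodology}

This section presents the algorithm and its analysis on an arbitrary dataset. Table~\ref{tab:notation} lists our notation. We assume $n\geqslant100$. Arithmetic, rounding, elementary functions and drawing a random real number have unit cost.

\begin{table}[h]
\centering
\caption{Notation.}\label{tab:notation}
\begin{tabular}{cl}
\toprule
Notation & Meaning\\
\midrule
$\B(x,u)$ & the closed Euclidean ball with centre $x$ and radius $u$\\
$V_p(u)$ & the number of instances in $\B(p,u)$, counted with multiplicity\\
$r$-separated & having all pairwise distances greater than $r$\\
$\gamma\in\{1,2\}$ & the type of key used by the algorithm\\
$A_1,\ A_2$ & overheads of the form $\log^{O(1)}n$ and $2^{O(\sqrt{\log n})}$, respectively\\
$C_0,\ C_1$ & the constants $10^4$ and $245\,C_0$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The distance between sets and the load of a dataset}

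An instance is a point $p=(x,y)\in\R^d$. It consists of non-sensitive features $x$ and a label $y\in\{1,\dots,n_c\}$, which is either the true label or a prediction. A sensitive attribute splits the dataset $S$ into non-empty groups $S_0$ and $S_1$, whose distance is
\[
D=\max_{a\in\{0,1\}}\ \max_{p\in S_a}\ \min_{q\in S_{1-a}}\|p-q\|.
\]
HFM equals $D_f/D-1$, where $D_f$ uses the predictions of a classifier $f$ and $D$ uses the true labels \cite{BL}. Upper estimates within a factor $\alpha$ of both distances therefore determine $1+\mathrm{HFM}$ within a factor $\alpha$.

Our guarantee replaces the scaled density by the following quantity. For a radius $r>0$ and a ratio $t\geqslant1$, define the \emph{growth} at $p\in S$ and the \emph{load} of $S$ by
\begin{equation}\label{eq:load}
g_p=\max_{\tau\geqslant t}\frac{\ln V_p(\tau r)}{\tau^\gamma},
\qquad
\Phi_\gamma(r,t)=\frac1n\ \max_{Z\subseteq S\ r\text{-separated}}\ \sum_{z\in Z}e^{C_1g_z}.
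\end{equation}
The first maximum is attained because $V_p$ is a right-continuous step function with finitely many steps. Informally, $e^{C_1g_z}$ is the cost of one search from $z$, and the load is the cost per instance if only one search is made in each ball of radius $r$.

\subsection{An approximation of distances by shared probing}

Every point $x$ receives a random sorting key $h(x)$ and a \emph{probe list} $H(x)$ of keys, with $h(x)\in H(x)$. The pair $(h,H)$ depends on a radius $R$ and a precision $w$, and it is constructed in Lemma~\ref{lem:keys}. Keys are cheap and lists are expensive, so we compute lists only for a random set of \emph{anchors}.

For each instance $p$, Algorithm~\ref{alg:main} maintains the distance $u(p)$ to some member of the other group. Its output is therefore never below $D$, as with ApproxDist. It needs no knowledge of $\alpha$, of the load, or of the intrinsic dimension. Write $W=\lceil(\ln n)/C_0\rceil$.

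\begin{algorithm}[h]
\caption{Approximation by shared probing, \texttt{ShareDist}$(S_0,S_1;\gamma,m_1,m_2)$}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Groups $S_0,S_1$, key type $\gamma$, number of rounds $m_1$, probing budget $1\leqslant m_2\leqslant n$
\ENSURE An upper bound on $D$
\STATE Project $S$ onto a standard Gaussian vector and sort. Let $u(p)$ be the distance in $\R^d$ from $p$ to the member of the other group whose projection is nearest to that of $p$
\STATE $D_0=\max_pu(p)$ and $\mathcal G=\{2^{-j}D_0: 0\leqslant j\leqslant\lceil6\log_2n\rceil\}$. If $D_0=0$, return $0$
\FOR{each $\theta\in\mathcal G$ and each $a\in\{0,1\}$}
\FOR{$m_1$ rounds}
\STATE $U=\{p\in S_a:u(p)>\theta\}$
\STATE If $U\ne\emptyset$, call \texttt{Probe}$(U,S_{1-a};R,w)$ for every $R\in\mathcal G$ and $w\in\{1,\dots,W\}$
\ENDFOR
\ENDFOR
\RETURN $\max_pu(p)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
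\caption{Probing sub-procedure, \texttt{Probe}$(U,Y;R,w)$}\label{alg:probe}
\begin{algorithmic}[1]
\STATE Draw a fresh pair $(h,H)$ from Lemma~\ref{lem:keys}
\STATE Sort $Y$ by key, and keep one representative for each key that occurs
\STATE Draw $\lceil m_2ne^{-C_0w}\rceil$ anchors independently and uniformly from $U$
\STATE For each anchor $z$, let $b(z)$ be the representative nearest to $z$ among those with a key in $H(z)$. Discard $z$ if there is none
\STATE Sort the entries of the remaining lists. Assign each key to the anchor that minimises $\|z-b(z)\|$ among those listing it
\STATE For each $p\in U$ whose key is assigned to an anchor $z$, set $u(p)=\min\{u(p),\|p-b(z)\|\}$
\end{algorithmic}
\end{algorithm}

\subsection{Algorithmic effectiveness analysis of ShareDist}

The main result of this subsection is Proposition~\ref{prop:main}. Two lemmas precede it. The first constructs the keys, and the second shows that only nearby instances list the key of a given point.

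\begin{lemma}\label{lem:keys}
Let $\gamma\in\{1,2\}$ and $R>0$, and let $w=O(\log n)$ be a positive integer. There is a random pair $(h,H)$, with $h(z)\in H(z)$, such that the following hold for all $x,z\in\R^d$, where $\tau=\|x-z\|/R$.
\begin{enumerate}
\item[(a)] If $\tau\leqslant1$, then $\Pr[h(x)\in H(z)]\geqslant0.8$.
\item[(b)] If $\tau\geqslant C_0$, then $\Pr[h(x)\in H(z)]\leqslant\max\{e^{-w\tau^\gamma},n^{-2}\}$.
\item[(c)] $|H(z)|\leqslant A_\gamma e^{C_0w}$. Drawing the pair or computing a key takes time $dA_\gamma$, and computing a list takes time $dA_\gamma e^{C_0w}$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{block} consists of a random symbol $\sigma(x)$ for each point $x$ and a random cost $\ell(z,s)\geqslant0$ for each point $z$ and symbol $s$, with $\ell(z,\sigma(z))=0$. Fix an integer $T\geqslant C_0$. Put $\lambda=1/T$ if $\gamma=1$, and $\lambda=1$ if $\gamma=2$. We first construct a block such that
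\begin{align}
\E\,\ell(z,\sigma(x))&\leqslant3\lambda\quad\text{if }\tau\leqslant1,\label{eq:b1}\\
\E\textstyle\sum_se^{-\ell(z,s)}&\leqslant e^{3\lambda},\label{eq:b2}\\
\E\,e^{-\ell(z,\sigma(x))}&\leqslant\exp\big(3\lambda-\lambda\min\{\tau^\gamma,T\}/144\big).\label{eq:b3}
\end{align}

\emph{The block for $\gamma=1$.}
Let $v$ be a standard Gaussian vector and let $\xi$ be uniform on $[0,T]$. Put $\phi(x)=\langle v,x\rangle/R+\xi$ and $\sigma(x)=\lfloor\phi(x)/T\rfloor$. For an integer $s\ne\sigma(z)$, let $\ell(z,s)$ be one plus the distance from $\phi(z)$ to $[sT,(s+1)T]$.

The difference $\Delta=\phi(x)-\phi(z)$ has law $N(0,\tau^2)$. Given $v$, the symbols of $x$ and $z$ differ with probability $\min\{1,|\Delta|/T\}$, and in that case $1\leqslant\ell(z,\sigma(x))\leqslant1+|\Delta|$. So the left side of \eqref{eq:b1} is at most $\E(|\Delta|+\Delta^2)/T\leqslant2/T$. The left side of \eqref{eq:b2} equals $1+\frac2T\int_0^\infty e^{-1-u}\,du\leqslant1+1/T$. Since $\Pr[|\Delta|\geqslant\tau]\geqslant0.3$, the left side of \eqref{eq:b3} is at most $1-0.3(1-1/e)\min\{1,\tau/T\}$. This proves \eqref{eq:b1}--\eqref{eq:b3}.

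\emph{The block for $\gamma=2$.}
For $i=1,\dots,T$, take independent standard Gaussian vectors $v_i$ and uniform phases $\xi_i\in[0,2\pi]$. Define a distribution $\pi_x$ on the symbols $s\in\{\pm1\}^T$ by
\[
\phi_i(x)=\cos\Big(\frac{\langle v_i,x\rangle}{R\sqrt T}+\xi_i\Big),\qquad
\pi_x(s)=\prod_{i=1}^T\frac{2+s_i\phi_i(x)}4.
\]
The differences $\Delta_i=\phi_i(x)-\phi_i(z)$ are independent, and
\[
\frac{\min\{\tau^2,T\}}{3T}\leqslant\E\Delta_i^2=1-e^{-\tau^2/(2T)}\leqslant\frac{\tau^2}{2T}.
\]
Every factor of $\pi_x(s)$ lies in $[1/4,3/4]$. Summing one coordinate at a time gives
\begin{align}
\E\sum_s\frac{\pi_x(s)^2}{\pi_z(s)}&\leqslant\E\prod_i\Big(1+\frac{\Delta_i^2}3\Big)\leqslant e^{\tau^2/6},\label{eq:chi}\\
\E\sum_s\sqrt{\pi_x(s)\pi_z(s)}&\leqslant\E\prod_i\Big(1-\frac{\Delta_i^2}{48}\Big)\leqslant e^{-\min\{\tau^2,T\}/144}.\label{eq:bc}
\end{align}
Draw independent exponential variables $E_s$ of mean one. Let $\rank_z(s)$ be the position of $s$ when the symbols are sorted by increasing $E_s/\pi_z(s)$. Let $\sigma(z)$ be the symbol of rank one, and put $\ell(z,s)=2\ln\rank_z(s)$. Then \eqref{eq:b2} follows from $\sum_jj^{-2}<2$.

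Fix the functions $\phi_i$. The symbol $\sigma(x)$ has law $\pi_x$, and the minimum $\zeta=\min_sE_s/\pi_x(s)$ is an independent exponential variable of mean one. Given $\sigma(x)=s$ and $\zeta$, every other $E_{s'}$ equals $\zeta\pi_x(s')$ plus an exponential variable of mean one. Hence $s'$ precedes $s$ in the order of $z$ with conditional probability at most $\zeta\pi_x(s)\pi_z(s')/\pi_z(s)$. Summing over $s'$ and averaging over $\zeta$, we get
\[
\E[\rank_z(s)\mid\sigma(x)=s]\leqslant1+\pi_x(s)/\pi_z(s).
\]
For $\tau\leqslant1$, \eqref{eq:chi} now gives $\E\,\rank_z(\sigma(x))\leqslant3$, and Jensen's inequality gives \eqref{eq:b1}.

With the $\phi_i$ again fixed, the order of $z$ is a sample without replacement from $\pi_z$, and every atom of $\pi_z$ is at most $(3/4)^T$. So $\Pr[\rank_z(s)=j]\leqslant2\pi_z(s)$ for $j\leqslant(4/3)^T/2$. For these $j$,
\[
\Pr[\rank_z(\sigma(x))=j]\leqslant\sum_s\min\{\pi_x(s),2\pi_z(s)\}\leqslant\sqrt2\sum_s\sqrt{\pi_x(s)\pi_z(s)}.
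\]
Larger ranks contribute at most $4(9/16)^T$ to $\E\,\rank_z(\sigma(x))^{-2}$. By \eqref{eq:bc}, this expectation is at most $7e^{-\min\{\tau^2,T\}/144}$, which proves \eqref{eq:b3}.

\emph{From blocks to keys.}
Take $M$ independent blocks, and put
\[
h(x)=(\sigma_1(x),\dots,\sigma_M(x)),\qquad
H'(z)=\Big\{(s_1,\dots,s_M):\sum_i\ell_i(z,s_i)\leqslant30\lambda M\Big\}.
\]
The indicator of $H'(z)$ is at most $\exp(30\lambda M-\sum_i\ell_i(z,s_i))$. Thus \eqref{eq:b2} gives $\E|H'(z)|\leqslant e^{33\lambda M}$. For $\tau\geqslant C_0$, \eqref{eq:b3} and $33\leqslant C_0/288$ give
\[
\Pr[h(x)\in H'(z)]\leqslant\exp\big(-\lambda M\min\{\tau^\gamma,T\}/288\big).
\]
Let $H(z)=H'(z)$ if $|H'(z)|\leqslant10e^{33\lambda M}$, and $H(z)=\{h(z)\}$ otherwise. Markov's inequality, applied to the list size and, through \eqref{eq:b1}, to the total cost, proves (a). Choose
\[
\begin{aligned}
\gamma=1:&\quad T=\lceil\max\{C_0,2\ln n\}\rceil,&&M=288\,wT;\\
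\gamma=2:&\quad T=\lceil\max\{C_0,\sqrt{2\ln n}\}\rceil,&&M=288\,(w+T).
\end{aligned}
\]
These choices give (b) and the size bound in (c).

To compute a list, search depth first through the blocks, trying the symbols in order of increasing cost, and stop if the size limit is exceeded. For $\gamma=2$, this requires sorting $2^T$ symbols per block. Every block has a symbol of cost zero, so every prefix within the cost limit extends to a listed key. The search therefore spends $O(M)$ steps per key, which proves the time bounds.
\end{proof}

\begin{lemma}\label{lem:iso}
Let $Y$ consist of at most $n$ points, let $x\in\R^d$, and let $t\geqslant C_0$. Suppose that $|Y\cap\B(x,\tau R)|\leqslant e^{w\tau^\gamma/5}$ for all $\tau\geqslant t$. With probability at least $0.95$, every $z\in Y$ with $h(x)\in H(z)$ satisfies $\|x-z\|\leqslant tR$.
\end{lemma}

\begin{proof}
Put $\tau_j=2^jt$. At most $e^{4w\tau_j^\gamma/5}$ points of $Y$ have their distance from $x$ in $(\tau_jR,2\tau_jR]$. By Lemma~\ref{lem:keys}(b), the failure probability is at most $1/n+\sum_{j\geqslant0}e^{-w\tau_j^\gamma/5}<0.05$.
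\end{proof}

The two lemmas explain the definition \eqref{eq:load}. A precision proportional to $g_p$ keeps distant instances from listing the key of $p$, and a list at that precision has length $A_\gamma e^{O(g_p)}$. Only the anchors pay this cost.

\begin{proposition}\label{prop:main}
ShareDist runs in time $m_1m_2\,dnA_\gamma$, and its output $\hat D$ satisfies $\hat D\geqslant D$. If $D=0$, then $\hat D=0$ almost surely. If $D>0$, let $r\geqslant D$, $t\geqslant C_1$ and $\alpha=26tr/D$. Then $\hat D\leqslant\alpha D$ with probability at least
\begin{equation}\label{eq:new}
1-\frac1n-n\bigg(1-\frac{c}{\ln^2n}\min\Big\{1,\frac{m_2}{\Phi_\gamma(r,t)}\Big\}\bigg)^{m_1},
\end{equation}
where $c>0$ is an absolute constant. No assumption is made on $S$.
\end{proposition}

\begin{proof}
There are $O(m_1\log^3n)$ calls to \texttt{Probe}. Each computes at most $n$ keys and at most $A_\gamma(m_2n+e^{C_0W})$ list entries, and $e^{C_0W}=O(n)$. This gives the running time. Every $u(p)$ is a distance to the other group, so $\hat D\geqslant D$. Distinct points almost surely have distinct projections, which settles the case $D=0$.

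\emph{Choice of scales.}
With probability at least $1-1/n$, the initial projection multiplies every non-zero pairwise distance by a factor in $[n^{-3},n^3]$. On this event $D_0\leqslant n^6D$. If $D_0\leqslant26tr$, we are done. Otherwise $\mathcal G$ contains values
\[
R\in[3r,6r)\qquad\text{and}\qquad\theta\in[13tr,26tr).
\]
Consider a round with this $\theta$ and a non-empty set $U\subseteq S_a$, and condition on everything that precedes it. Write $\Phi=\Phi_\gamma(r,t)$.

\emph{Many instances have a nearby anchor.}
Since $r\geqslant D$ and $t\geqslant C_1$, we have $0<g_p\leqslant(\ln n)/C_1$. So $\lceil245g_p\rceil\in\{1,\dots,W\}$, and one value $w$ is shared by a set $U'\subseteq U$ with $|U'|\geqslant|U|/W$. We analyse the call with parameters $(R,w)$.

Let $Z$ be a maximal $r$-separated subset of $U'$. By \eqref{eq:load}, $|Z|e^{C_0(w-1)}\leqslant n\Phi$. Assigning each instance of $U'$ to a nearest member of $Z$ splits $U'$ into $|Z|$ parts of diameter at most $2r$. At least half of $U'$ lies in parts of size at least $|U'|/(2|Z|)$. Each such part contains an anchor with probability at least
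\begin{equation}\label{eq:anchor}
1-\exp\Big(-\frac{m_2ne^{-C_0w}}{2W|Z|}\Big)\geqslant\frac12\min\Big\{1,\frac{m_2e^{-C_0}}{2W\Phi}\Big\}.
\end{equation}

\emph{A nearby anchor resolves an instance.}
Fix the anchors, which are independent of $(h,H)$. Suppose that $p\in U'$ has an anchor $z$ in its part, and choose $q\in S_{1-a}$ with $\|p-q\|\leqslant D\leqslant r$. Both $p$ and $q$ lie within $R$ of $z$. For $x\in\{p,q\}$ and $\tau\geqslant t$,
\[
\ln|S\cap\B(x,\tau R)|\leqslant\ln V_p(7\tau r)\leqslant49g_p\tau^\gamma\leqslant w\tau^\gamma/5.
\]
By Lemmas~\ref{lem:keys} and~\ref{lem:iso}, the following both hold with probability at least $1-2(0.2)-2(0.05)=1/2$:
\begin{itemize}
\item $H(z)$ contains $h(p)$ and $h(q)$;
\item for $x\in\{p,q\}$, every instance whose list contains $h(x)$ lies within $tR$ of $x$.
\end{itemize}
Assume that they do. The representative $q'$ of the key $h(q)$ satisfies $h(q)=h(q')\in H(q')$, so $\|q-q'\|\leqslant tR$. Hence $\|z-b(z)\|\leqslant(t+1)R$. The key $h(p)$ is then assigned to an anchor $z'$ with $\|z'-b(z')\|\leqslant(t+1)R$ and $\|p-z'\|\leqslant tR$. After the call,
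\[
u(p)\leqslant(2t+1)R\leqslant13tr\leqslant\theta.
\]

\emph{Conclusion.}
The expected fraction of $U$ removed in the round is at least $1/(4W)$ times the right side of \eqref{eq:anchor}. This is at least $c\min\{1,m_2/\Phi\}/\ln^2n$. The values $u(p)$ never increase. So the last term of \eqref{eq:new} bounds the expected number of instances, over both groups, with $u(p)>\theta$ after $m_1$ rounds. Since $\theta<\alpha D$, Markov's inequality completes the proof.
\end{proof}

Regarding the hyperparameters, \eqref{eq:new} shows that $m_1m_2=O((1+\Phi)\log^3n)$ suffices for a failure probability of $2/n$, for example with $m_2=1$. The running time is then
\begin{equation}\label{eq:time}
dnA_\gamma\big(1+\Phi_\gamma(r,t)\big).
\end{equation}

A change of algorithm is needed for such a result, even on evenly distributed data. Take features uniform in the unit disc, constant labels, and groups given by fair coin tosses. Then $D=O(\sqrt{(\log n)/n})$ with high probability. Fix a unit direction in the plane, and condition on the groups and the projections. An instance with projection in $[-1/2,1/2]$ has its orthogonal coordinate uniform on an interval of length at least one, independently of its $2m_2$ candidates. So some candidate is within distance $u$ with probability at most $4m_2u$. By a union bound over the $m_1$ directions, ApproxDist returns at least $1/(8m_1m_2)$ with probability at least $1/2-o(1)$.

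\section{Results for Specific Data Models}

We now bound the load in order to answer three questions. \textbf{RQ1}. What does a bound on the doubling dimension give? \textbf{RQ2}. For which distributions does the dependence on the dimension disappear? \textbf{RQ3}. When can the factor be close to one?

\subsection{Datasets with a given doubling dimension}

A dense cluster makes $g_z$ large for all instances $z$ near it. The next lemma shows that the members of the cluster can pay for these searches, so that only the growth of the set $Z$ itself matters.

\begin{lemma}\label{lem:charge}
Let $t\geqslant2C_1$ and $Z\subseteq S$. Suppose that numbers $b_z\geqslant0$ satisfy $|Z\cap\B(z,4\tau r)|\leqslant e^{b_z\tau^\gamma/2}$ for all $z\in Z$ and $\tau\geqslant t$. Then
\[
\sum_{z\in Z}e^{C_1g_z}\leqslant\sum_{z\in Z}e^{C_1b_z}+n(3+\log_2\ln n).
\]
\end{lemma}

\begin{proof}
The points with $g_z\leqslant\max\{b_z,1/C_1\}$ contribute at most $\sum_ze^{C_1b_z}+3n$. For each remaining $z$, let $\tau_z$ attain the maximum defining $g_z$. Then $t\leqslant\tau_z\leqslant C_1\ln n$, so $\tau_z$ lies in one of at most $\log_2\ln n$ ranges $[T,2T)$ with $T=2^it$.

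Divide $e^{C_1g_z}$ equally among the $e^{g_z\tau_z^\gamma}$ instances in $\B(z,\tau_zr)$. Since $T^\gamma\geqslant2C_1$, each receives at most $e^{-g_zT^\gamma/2}$. Fix an instance and a range, and let $Q$ be the set of points $z$ in that range that charge the instance. Every $z\in Q$ satisfies $Q\subseteq\B(z,4Tr)$, and hence $|Q|\leqslant e^{b_zT^\gamma/2}\leqslant e^{g_zT^\gamma/2}$. So each member of $Q$ charges at most $1/|Q|$, and the instance receives at most one per range.
\end{proof}

Recall that $S$ has doubling dimension at most $\ddim$ if every ball in $S$ is covered by $2^{\ddim}$ balls of half the radius.

\begin{corollary}\label{cor:ddim}
For every dataset and every $\alpha\geqslant52C_1$, ShareDist achieves the factor $\alpha$ with probability at least $1-2/n$ in time
\[
dnA_\gamma\cdot\min\{\alpha^{\ddim},n\}^{O(1/\alpha^\gamma)}.
\]
\end{corollary}

\begin{proof}
Take $r=D$ and $t=\alpha/26$. The bound $V_p\leqslant n$ gives $\Phi_\gamma\leqslant n^{C_1/t^\gamma}$. An $r$-separated set has at most $(16\tau)^{\ddim}$ points in a ball of radius $4\tau r$ centred in $S$. Lemma~\ref{lem:charge} with $b_z=2\,\ddim\ln(16t)/t^\gamma$ therefore gives $\Phi_\gamma\leqslant(16t)^{2C_1\ddim/t^\gamma}+3+\log_2\ln n$. Now apply \eqref{eq:time}.
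\end{proof}

\subsection{Mixtures of log-concave or even distributions}

A bound on the dimension limits how much the mass of a ball grows when its radius doubles. We allow any such growth, and limit only how much it accelerates at larger radii. Let $K\geqslant2$ and $\beta\geqslant0$. Call a distribution $P$ on the feature space \emph{$(K,\beta)$-tame} if
\begin{equation}\label{eq:tame}
\ln\frac{P(\B(x,su))}{P(\B(x,u))}\leqslant Ks^\beta\ln\frac{P(\B(x,Ku))}{P(\B(x,u))}
\end{equation}
whenever $s\geqslant1$, $u>0$ and $P(\B(x,u))>0$.

We also give a precise meaning to evenly distributed data. Let $k\geqslant1$ and $\kappa\geqslant2$. Call $P$ \emph{$(k,\kappa)$-even} if its support $X$ has diameter $\rho\in(0,\infty)$ and
\begin{equation}\label{eq:even}
\Big(\frac u{\kappa\rho}\Big)^k\leqslant P(\B(x,u))\leqslant\Big(\frac{\kappa u}\rho\Big)^k
\qquad(x\in X,\ 0<u\leqslant\rho).
\end{equation}
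This is Ahlfors regularity with constants that may be exponential in $k$. The uniform distributions on a $k$-dimensional ball and cube satisfy it with $\kappa=5$ for every $k$.

\begin{lemma}\label{lem:tame}
The following hold in every dimension.
\begin{enumerate}
\item[(a)] Every log-concave distribution is $(2,1)$-tame. This includes all Gaussians and the uniform distributions on all convex bodies.
\item[(b)] Every $(k,\kappa)$-even distribution is $(1+4\kappa^2,1/2)$-tame.
\item[(c)] If $P$ is $(K,\beta)$-tame and a map $F$ between Euclidean spaces changes all distances by factors in $[1/L,L]$, then the image of $P$ under $F$ is $(2KL^2+1,\beta)$-tame.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A log-concave distribution satisfies $P((1-\lambda)A+\lambda B)\geqslant P(A)^{1-\lambda}P(B)^\lambda$ for convex sets $A,B$ and $0<\lambda<1$ \cite{Pre}. So $f(u)=\ln P(\B(x,u))$ is concave and non-decreasing. It follows that $f(su)-f(u)\leqslant\max\{1,s-1\}\,(f(2u)-f(u))$.

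(b) Let $K=1+4\kappa^2$, and choose $x'\in X$ within $u$ of $x$. If $4\kappa^2u\geqslant\rho$, then $P(\B(x,Ku))=1$ and \eqref{eq:tame} is immediate. Otherwise, \eqref{eq:even} at $x'$ gives
\[
P(\B(x,Ku))\geqslant(4\kappa u/\rho)^k,\qquad P(\B(x,su))\leqslant(2\kappa su/\rho)^k\quad(s\geqslant1).
\]
So the logarithm $G$ on the right of \eqref{eq:tame} is at least $k\ln2$. The left side is at most $G+k\ln s\leqslant(1+\log_2s)G\leqslant2\sqrt s\,G$.

(c) Let $P'$ be the image, and suppose that $p_1=P'(\B(x,u))>0$. Choose $z$ with $\|F(z)-x\|\leqslant u$, and put $p_2=P(\B(z,2Lu))$ and $p_3=P(\B(z,2KLu))$. Then $p_1\leqslant p_2\leqslant p_3\leqslant P'(\B(x,(2KL^2+1)u))$, and $P'(\B(x,su))\leqslant P(\B(z,2Lsu))$. Hence
\[
\ln\frac{P'(\B(x,su))}{p_1}\leqslant Ks^\beta\ln\frac{p_3}{p_2}+\ln\frac{p_2}{p_1}\leqslant Ks^\beta\ln\frac{p_3}{p_1}.\qedhere
\]
\end{proof}

We also need to know that $D$ is not below the resolution of the sample. This holds for every distribution.

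\begin{lemma}\label{lem:res}
Let the features $x_1,\dots,x_n$ be drawn independently from any distribution $P$, and let $0<\eta<1$. With probability at least $1-\eta$, every choice of labels and of two non-empty groups satisfies $P(\B(x_i,D))\geqslant\eta/n$ for all $i$.
\end{lemma}

\begin{proof}
Let $s(x)=\min\{u\geqslant0:P(\B(x,u))\geqslant\eta/n\}$. The open ball $O(x)$ of radius $s(x)$ about $x$ has mass at most $\eta/n$. Order the instances by $s(x_i)$, breaking ties with independent uniform variables.

For $i\ne j$, instance $i$ is the largest of the instances other than $j$ with probability $1/(n-1)$. Given those instances, $x_j\in O(x_i)$ has probability at most $\eta/n$. Summing over the $n(n-1)$ ordered pairs, we see that with probability at least $1-\eta$ the largest instance $i^*$ has no other instance in $O(x_{i^*})$. In that case $D\geqslant s(x_{i^*})\geqslant s(x_i)$ for all $i$, whatever the labels and groups.
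\end{proof}

\begin{proposition}\label{prop:mix}
Let the features be drawn independently from $P=\sum_{j=1}^J\omega_jP_j$, where the mixture weights are arbitrary and every $P_j$ is $(K,\beta)$-tame with $\beta<\gamma$. Put
\[
t=\max\big\{2C_1,\ (2C_1K(9K)^\beta)^{1/(\gamma-\beta)}\big\}.
\]
With probability at least $1-\eta$ over the features, every choice of labels and groups with $D>0$ satisfies
\[
\Phi_\gamma(2KD,t)\leqslant n_cJ\big(\eta^{-1}+3+\log_2\ln n\big).
\]
The corresponding factor $\alpha=52Kt$ in Proposition~\ref{prop:main} depends only on $K$, $\beta$ and $\gamma$.
\end{proposition}

\begin{proof}
Assume the event of Lemma~\ref{lem:res}, and let $r=2KD$. An $r$-separated set splits into $n_c$ sets according to the label. Let $Z$ be one of them, and identify its instances with their features.

For $z\in Z$, choose an index $j(z)$ such that the function
\[
F_z(s)=\frac{nJ}\eta\,\omega_{j(z)}P_{j(z)}(\B(z,sD))
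\]
satisfies $F_z(1)\geqslant1$. Lemma~\ref{lem:res} guarantees that one exists. Put $a_z=\ln F_z(K)\geqslant0$. The balls $\B(z,KD)$ are disjoint, so
\begin{equation}\label{eq:budget}
\sum_{z\in Z}e^{a_z}\leqslant nJ/\eta.
\end{equation}
By \eqref{eq:tame}, for $s\geqslant1$,
\[
\ln F_z(s)\leqslant\ln F_z(1)+Ks^\beta\big(a_z-\ln F_z(1)\big)\leqslant Ks^\beta a_z.
\]

Let $Z_j=\{z\in Z:j(z)=j\}$, and fix $z\in Z_j$ and $\tau\geqslant t$. The balls of radius $D$ about the points of $Z_j\cap\B(z,4\tau r)$ are disjoint and lie in $\B(z,9K\tau D)$. Each has mass at least $\eta/(nJ)$ under $\omega_jP_j$. Therefore
\[
\ln|Z_j\cap\B(z,4\tau r)|\leqslant\ln F_z(9K\tau)\leqslant K(9K\tau)^\beta a_z\leqslant\frac{a_z}{C_1}\cdot\frac{\tau^\gamma}2,
\]
where the last step uses the choice of $t$. Apply Lemma~\ref{lem:charge} to each $Z_j$ with $b_z=a_z/C_1$. Summing over $j$ with \eqref{eq:budget}, and then over the labels, proves the claim.
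\end{proof}

The dimension enters this proof only through the numbers $a_z$. They bound the cost of a search and also measure the mass that the search serves, which is why the dimension is absent from the result. Taking $\eta=1/\ln n$ and using Lemma~\ref{lem:tame} and \eqref{eq:time}, we obtain the following.

\begin{corollary}\label{cor:mix}
Let $n_c$ be fixed. Let the features be drawn independently from a mixture of $J$ distributions, and let the labels and groups depend arbitrarily on the sample. In each of the following cases, ShareDist returns $\hat D\in[D,\alpha D]$ with probability at least $1-1/\ln n-2/n$.
\begin{enumerate}
\item[(a)] If the components are log-concave, then with $\gamma=2$ the factor $\alpha$ is an absolute constant and the time is $Jdn\,2^{O(\sqrt{\log n})}$.
\item[(b)] If the $j$-th component is $(k_j,\kappa)$-even, for arbitrary dimensions $k_j$ and diameters, then with $\gamma=1$ the factor $\alpha$ depends only on $\kappa$ and the time is $Jdn\log^{O(1)}n$.
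\end{enumerate}
Both statements extend to $L$-bi-Lipschitz images of the components, with $\alpha$ also depending on $L$.
\end{corollary}

Part (a) permits clusters, arbitrary covariances and very uneven densities, the three situations that \cite{BL} leaves outside its analysis. The last statement allows the data to lie on curved manifolds. Since the labels may depend on the sample, the result applies to $D_f$ for a classifier trained on the same data.

\subsection{Factors close to one for evenly distributed data}

For a $(k,\kappa)$-even distribution, put $\mu=n(D/\rho)^k$. When $D\leqslant\rho$, this is the expected number of feature vectors in a ball of radius $D$, up to a factor $\kappa^k$, so it corresponds to the scaled density in \eqref{eq:old}. When $\mu$ is large, the keys can compress the dataset enough to pay for a net-tree.

We use the following result of Har-Peled and Mendel \cite[Theorem~4.4]{HM}. For $m$ points in a metric space of doubling dimension $\ddim$, a structure can be built in expected time $2^{O(\ddim)}m\log m$ that returns a $(1+\varepsilon)$-approximate nearest neighbour in time $2^{O(\ddim)}\log m+\varepsilon^{-O(\ddim)}$. Here a distance evaluation has unit cost.

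\begin{proposition}\label{prop:eps}
Let the features be drawn independently from a $(k,\kappa)$-even distribution, with arbitrary labels and groups such that $D>0$. Given $k,\kappa,\rho$ and $\varepsilon\in(0,1/2]$, one can compute in expected time $n_c\,dn\log^{O(1)}n$ a number $\hat D\geqslant D$ such that, with probability $1-O(1/n)$,
\[
\hat D\leqslant\big(1+\varepsilon+\varepsilon^{-O(\log\kappa)}\mu^{-1/k}\big)D.
\]
All implied constants are absolute.
\end{proposition}

\begin{proof}
Let $C$ be a sufficiently large multiple of $\log_2\kappa$. Put $R=\varepsilon^{-C}\rho n^{-1/k}=\varepsilon^{-C}\mu^{-1/k}D$ and $l=\lceil3\ln n\rceil$. We first assign each feature vector to a \emph{hub} within distance $C_0R$. If $R\geqslant\rho$, one hub suffices. Otherwise the hubs are the first $N$ feature vectors, where
\[
N=\min\{n,\lceil l(\kappa\rho/R)^k\rceil\}\leqslant2l\,n\,(\kappa\varepsilon^C)^k.
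\]
Each hub is assigned to itself.

Consider any other feature vector $x$. By \eqref{eq:even}, it has a hub within $R$ except with probability $e^{-l}$. The number of hubs in $\B(x,\tau R)$ is binomial with mean at most $2l(\kappa^2\tau)^k$. A binomial variable with mean at most $m$ exceeds $6m$ with probability at most $2^{-6m}$. Apply this at $\tau=1,2,4,\dots$ and take a union bound over $x$. With probability $1-O(1/n)$, every such $x$ has a hub within $R$ and at most $12l(2\kappa^2\tau)^k$ hubs within $\tau R$, for all $\tau\geqslant1$.

On this event, Lemma~\ref{lem:iso} applies to the hubs with $\gamma=1$, $t=C_0$ and $w=\lceil\ln l+k\ln\kappa\rceil$. We have $w=O(\log n)$, because $R<\rho$ implies $n>2^{Ck}$. Compute the lists of all hubs, and let each $x$ choose one hub that lists $h(x)$, or the first hub if there is none. By Lemmas~\ref{lem:keys} and~\ref{lem:iso}, the chosen hub is within $C_0R$ with probability at least $3/4$. Repeat this $O(\log n)$ times and keep the nearest choice. The largest distance $\delta$ from a feature vector to its hub is then at most $C_0R$ with probability $1-O(1/n)$. The cost is $d(n+N\kappa^{O(k)})\log^{O(1)}n$.

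Replace every feature vector by its hub, and delete duplicates within each group. The new groups have at most $n_cN$ points each, and their distance $D'$ satisfies $|D'-D|\leqslant2\delta$. If $R\geqslant\rho$, they lie on a line and we compute $D''=D'$ by sorting. Otherwise, \eqref{eq:even} shows that a ball of radius $u$ in $X$ contains at most $(5\kappa^2)^k$ points that are $(u/2)$-separated. So $X\times\R$ has doubling dimension $O(k\log\kappa)$. The structure of \cite{HM} then gives $D''\in[D',(1+\varepsilon)D']$ in expected time $n_c\,dN\varepsilon^{-O(k\log\kappa)}\log n$.

By the bound on $N$ and the choice of $C$, both costs are at most $n_c\,dn\log^{O(1)}n$. Return $\hat D=D''+2\delta$. Then $D\leqslant\hat D\leqslant(1+\varepsilon)D+5\delta$, and $\delta\leqslant C_0R$ gives the claim.
\end{proof}

\section{Conclusion}

We have proposed ShareDist for the distance that underlies HFM, and have proved a guarantee for it on every dataset. The guarantee gives a constant factor in near-linear time for evenly distributed data, and in almost-linear time for mixtures of log-concave distributions, in every dimension and for arbitrary groups and classifiers.

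The results have three limitations. The constants are very large, so the guarantees are asymptotic, and we report no experiments. On worst-case data our exponent has the same order $1/\alpha^2$ as hashing, with a worse constant. Finally, we obtain factors close to one only when $\mu^{1/k}$ is large. We do not know whether a factor $1+\varepsilon$ is possible in almost-linear time for all log-concave distributions.

\end{document}
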